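# The Cost of Improving an Arbitrary Estimator with Zero-Estimators

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the covariate distribution is known, an estimator can be improved by subtracting a linear combination of zero-estimators, but the best coefficients are unknown. We ask whether one procedure can attain this oracle variance for every estimator, treated as a black box. The bootstrap algorithm proposed for this purpose cannot: it may increase the error when there are more covariates than observations. We give a procedure that estimates no coefficients. It averages the estimator over subsamples that omit $k$ of the $n$ labeled observations and are exactly i.i.d. The bias is unchanged and no convex risk increases. With $d$ zero-estimators satisfying a fourth-moment condition, the oracle variance at sample size $n-k$ is attained once $k\gg\sqrt{nd}$, uniformly over all estimators with finite variance. No resampling procedure can improve the order $\sqrt{nd}$ in general, and a vanishing fraction of omitted observations suffices if and only if $d=o(n)$.

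## 1 Introduction

In many regression problems covariates are plentiful and responses are scarce, so that the covariate distribution may be regarded as known. The sample mean of a centered function of the covariates is then a *zero-estimator*, or control variate. Subtracting a fixed multiple of it from an estimator leaves the bias unchanged and can lower the variance.

Livne, Azriel and Goldberg (2021) used this idea to estimate the signal level of a high-dimensional linear model. They called the best correction within a linear family of zero-estimators the *optimal oracle estimator*. For a particular U-statistic, they found that a few oracle coefficients can be estimated at negligible cost, whereas estimating all of them can cancel the gain. For estimators without a closed form, such as those based on the lasso, they proposed a bootstrap algorithm and supported it by simulations. This suggests a general question. *Can a single procedure bring every estimator to the variance of its oracle? If so, how many zero-estimators can it use, and at what cost?*

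Existing guarantees rely on the structure of the estimator. Zhang, Brown and Cai (2019) and Portier and Segers (2019) treat sample means with a growing number of control variates. Cannings and Fan (2022) and Kim et al. (2024) treat U-statistics of fixed order. The closest work is that of Miao and Lu (2024), whose procedure takes a black box as input. Its analysis requires joint asymptotic normality in fixed dimension and consistent covariance estimates, which are obtained by the bootstrap. In high-dimensional regression the bootstrap is unreliable (El Karoui and Purdom, 2018).

Our approach is to delete a few observations. Deletion has been used to reduce discrepancy (Dwivedi et al., 2019) and to align two samples (Smirnov and Vershynin, 2025). Those methods do not aim to keep the retained points i.i.d., and an arbitrary estimator can react badly to any change in the law of its input. Thinning with an exactly prescribed law was studied for another purpose by Angel, Holroyd and Soo (2011). We obtain the exact law together with control of $d$ sample means from a multidimensional analogue of the theorem of Burke (1956) on the output of a queue, using the time-reversal argument of Reich (1957). Walks that preserve a Gaussian law also appear in online vector balancing (Liu, Sah and Sawhney, 2022).

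This paper makes three contributions. First, we compute the error of the bootstrap algorithm and show that it can be harmful. Second, we prove a finite-sample oracle inequality that assumes only a finite variance of the estimator. To our knowledge, no such inequality was previously available, even for one zero-estimator. Third, we prove lower bounds showing that the number of omitted observations and the number of zero-estimators are both of optimal order.

Section 2 describes the setting and analyzes the bootstrap algorithm. Section 3 presents the proposed estimator, and Section 4 the lower bounds. Section 5 is a discussion. Proofs are collected in the Appendix.

## 2 The Bootstrap Algorithm

### 2.1 Preliminaries

The labeled data $\mathcal D$ consist of i.i.d. observations $Z_i=(X_i,Y_i)$, $i=1,\dots,n$, with law $P$ and $X_i\in\mathbb R^p$. Independent unlabeled copies of $X$ are available without limit. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_2$ for the $L^2$ norm.

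A family of zero-estimators is given by a function $g:\mathbb R^p\to\mathbb R^d$. Since the law of $X$ is known, we may assume that $E g(X)=0$ and $E[g(X)g(X)^T]=I_d$. Put $g_i=g(X_i)$, $\bar g_m=m^{-1}\sum_{i\le m}g_i$, and

$$\kappa=\frac1d\sup_{|u|=1}E\big[|g|^2(u^Tg)^2\big],\qquad \bar\kappa=\sup_{|u|=1}E(u^Tg)^4 .$$

We assume that $\kappa$ is finite. Note that $1\le\kappa\le\bar\kappa$ and $E|g|^4\le\kappa d^2$.

**Example 1.** If $X$ is Gaussian and $g$ consists of centered quadratic forms, as in Livne et al. (2021), then $\bar\kappa\le15$. If $g$ spans the centered indicators of $d+1$ equiprobable cells that partition $\mathbb R^p$, then $|g|^2=d$ and $\kappa=1$. We call the latter a *stratum family*.

An *estimator* is any measurable function $T$ of $m\le n$ observations with $ET^2<\infty$. Its moments always refer to an i.i.d. sample of size $m$. Its optimal oracle estimator is

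$$T_{or}=T-c^{*T}\bar g_m,\qquad c^*=m\,\mathrm{Cov}(T,\bar g_m),$$

and the gain of the oracle is $\Delta=\mathrm{Var}(T)-\mathrm{Var}(T_{or})=|c^*|^2/m$.

### 2.2 The bootstrap overestimates the coefficient

Algorithm 2 of Livne et al. (2021) takes $m=n$ and the single zero-estimator

$$g(x)=\binom p2^{-1/2}\sum_{j<j'}x_jx_{j'}. \tag{1}$$

With infinitely many bootstrap replications it returns $T_{emp}=T-\tilde c\,\bar g_n$, where $\tilde c$ is $n$ times the bootstrap covariance of $T$ and $\bar g_n$. We apply it to their naive estimator of the signal level $\tau^2=|\beta|^2$,

$$\hat\tau^2=\frac1{n(n-1)}\sum_{i\ne l}W_i^TW_l,\qquad W_i=X_iY_i .$$

**Proposition 1.** *Let $Y=\beta^TX+\epsilon$, with $X\sim N(0,I_p)$ and $\epsilon\sim N(0,\sigma^2)$ independent. Assume that $\tau^2+\sigma^2$ is bounded and $p/n\to\gamma\in(0,\infty)$. For $T=\hat\tau^2$ we have $\tilde c-(1+\gamma)c^*\to0$ in $L^2$, and*

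$$nE(T_{emp}-\tau^2)^2=n\mathrm{Var}(\hat\tau^2)-(1-\gamma^2)c^{*2}+o(1).$$

The gain therefore vanishes at $p=n$ and becomes a loss beyond it.

**Example 2.** Let $\tau^2=\sigma^2=1$ and $\beta_j=p^{-1/2}$. By the calculations of Livne et al. (2021), $n\mathrm{Var}(\hat\tau^2)\to12+8\gamma$ and $c^{*2}\to8$. The limits of $n$ times the mean squared error are as follows.

| $\gamma$ | Naive | Bootstrap algorithm | Oracle |
|---|---|---|---|
| 1/2 | 16 | 10 | 8 |
| 1 | 20 | 20 | 12 |
| 2 | 28 | 52 | 20 |

The excess comes from repeated observations in the bootstrap samples. For $\hat\tau^2$ it can be removed by hand, but this requires a formula for the estimator.

## 3 Proposed Estimator

From now on $P$ is arbitrary. In this section $n=m+k$ with $1\le k\le m$. We first construct a subsample that is exactly i.i.d. and whose mean of $g$ is nearly centered given the labeled data. We then average the estimator over such subsamples.

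### 3.1 A thinning algorithm

Set

$$\delta=\frac{\sqrt{\kappa md}}k,\qquad \lambda=\frac k{12m},\qquad \eta=3\lambda,\qquad s=21m\delta,\qquad h=\frac g{\sqrt s}.$$

Let $\varphi$ be the $N(0,I_d)$ density. For $v\in\mathbb R^d$ define

$$q(v,x)=\Big(1-\frac{(v^Th(x))^2}{\lambda^2}\Big)_+\mathbf 1\{|h(x)|\le\lambda\},\qquad r(v,x)=q(v-h(x),x)\,\frac{\varphi(v-h(x))}{\varphi(v)},$$

and let $w=r+1-q$. We show in the Appendix that $|w-1|\le\eta$, so the probabilities below are valid.

**Algorithm 1 (Thinning).**

1. Draw $V\sim N(0,I_d)$. Start with an empty list $S$ and $k$ tokens.
2. While $|S|<m$ and a token remains, perform one of the following steps, chosen with probabilities proportional to $1$, $1+\eta$ and $2\eta$.
   - *Arrival.* Draw an unlabeled $x$. With probability $q(V,x)$, add $h(x)$ to $V$.
   - *Offer.* Read the next labeled covariate $X_i$. With probability $r(V,X_i)/(1+\eta)$, append $i$ to $S$ and subtract $h(X_i)$ from $V$. With probability $(1-q(V,X_i))/(1+\eta)$, append $i$ and leave $V$ unchanged. In the remaining case, skip $i$ and spend a token.
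   - *Padding.* Draw an unlabeled $x$. With probability $(w(V,x)-1+\eta)/(2\eta)$, spend a token.
3. Append the next unread indices until $|S|=m$, and return $S$.

At most $k$ indices are skipped, so $n$ labeled observations always suffice. Write $Z_S$ for the resulting ordered subsample.

One may think of $V$ as the content of a queue, filled by unlabeled observations and emptied by the retained labeled ones. Since $V$ stays standard normal, the sum of $g$ over the retained observations follows the sum over the arrivals. The padding step makes the rate of spending tokens independent of $V$, so running out of tokens introduces no bias.

**Theorem 1.** *Algorithm 1 has the following properties.*

*(i) $Z_S$ has exactly the law $P^m$.*

*(ii) For every unit vector $u\in\mathbb R^d$,*

$$\Big\|E\Big[\sum_{i\in S}u^Tg_i\,\Big|\,\mathcal D\Big]\Big\|_2\le13\sqrt{m\delta}.$$

*(iii) The expected number of iterations in step 2 is at most $3m$.*

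By (i), the sum in (ii) has norm $\sqrt m$. When $\delta$ is small, almost all of its variation comes from the randomization and can be averaged away.

### 3.2 An oracle inequality

Run Algorithm 1 independently $B$ times on the same labeled data, obtaining $S_1,\dots,S_B$. The proposed estimator is

$$\tilde T=\frac1B\sum_{b=1}^BT(Z_{S_b}).$$

The lists depend on neither the responses nor $T$, so the same lists serve all estimators.

**Theorem 2.** *The following hold for every $P$ and every estimator $T$.*

*(i) $E\tilde T=ET$, and $E\ell(\tilde T)\le E\ell(T)$ for every convex function $\ell$.*

*(ii) The variance satisfies*

$$\mathrm{Var}(\tilde T)\le\Big(\sqrt{\mathrm{Var}(T_{or})}+13\sqrt{\delta\Delta}\Big)^2+\frac{\mathrm{Var}(T)}B .$$

*In particular,*

$$\mathrm{Var}(\tilde T)\le\mathrm{Var}(T_{or})+\Big\{26\Big(\frac{\kappa md}{k^2}\Big)^{1/4}+\frac1B\Big\}\mathrm{Var}(T). \tag{2}$$

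The bound does not involve $p$. It requires no smoothness, symmetry, stability or limit law of $T$.

**Example 3 (Example 2, continued).** Take $k=\lceil n^{3/4}\rceil$, let $B\to\infty$, and let $T$ be the naive estimator based on $m$ observations. Then $\tilde T$ is exactly unbiased for $\tau^2$, and $n\mathrm{Var}(\tilde T)\le4+8\gamma+o(1)$. This is the last column of the table.

More generally, take $T$ to be any estimator of $\tau^2$ with finite variance. The family (1) can be enlarged by all centered products among any fixed set of $o(\sqrt n)$ covariates. Then $d=o(n)$, and with $k=\lceil n^{3/4}d^{1/4}\rceil=o(n)$ the factor in braces in (2) tends to zero.

**Remark 1.** Livne et al. (2021) point out that choosing zero-estimators from the data can create bias. Here one may choose $g$ from the first $m_0\le m-k$ labeled observations, place these observations in every subsample, and thin the others. Theorem 1(i), applied conditionally, shows that each subsample still has law $P^m$. Hence Theorem 2(i) remains valid, although $T$ reuses the data on which the choice was made.

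## 4 The Cost of Improvement

Inequality (2) compares $\tilde T$ with an oracle that has $k$ fewer observations. We now show that this cost is unavoidable, even for procedures that are biased or nonlinear.

**Definition 1.** A *resampling procedure* returns a number $\mathcal A(T)$ that is a measurable function of the labeled data, of independent randomness (including unlabeled data), and of the values $T(Z_{i_1},\dots,Z_{i_m})$ for all $(i_1,\dots,i_m)\in\{1,\dots,n\}^m$.

This class contains $\tilde T$ and every method that estimates $c^*$ by the pairs bootstrap or by subsampling. There is no limit on computation.

**Theorem 3.** *For every $C\ge1$ and $\alpha\in(0,1)$ there is $c>0$ with the following property. Let the law of $X$ have no atoms, let $n=m+k$ with $0\le k\le m$, and suppose that either*

*(a) $k+1\le c\min(d,\,n/\kappa)$, or*

*(b) $g$ is a stratum family with $d<m$, and $k+1\le c\sqrt{md}$.*

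*Then for every resampling procedure there is a symmetric estimator $T$ such that*

$$E\{\mathcal A(T)-ET\}^2>C\,\mathrm{Var}(T_{or})+(1-\alpha)\mathrm{Var}(T). \tag{3}$$

Thus the order $\sqrt{nd}$ in Theorem 2 is optimal. Part (a) also determines how many zero-estimators can be used.

**Corollary 1.** *Consider any sequence of families with bounded $\kappa$ and atomless covariate laws. Resampling procedures with $k=o(n)$ and*

$$E\{\mathcal A(T)-ET\}^2\le\mathrm{Var}(T_{or})+o(1)\mathrm{Var}(T)\quad\text{uniformly in }T$$

*exist if and only if $d=o(n)$.*

For the full family of quadratic zero-estimators with Gaussian covariates, the condition is $p=o(\sqrt n)$.

Part (b) of Theorem 3 concerns stratum families. Among methods that return exactly i.i.d. subsamples, the order $\sqrt{nd}$ is needed for every family with bounded $\bar\kappa$, including the quadratic ones.

**Proposition 2.** *Assume $\bar\kappa d\le n$ and $k=n-m\ge1$. Let $S$ be any random list of $m$ distinct indices such that $Z_S$ has law $P^m$. Then some coordinate $T$ of $\bar g_m$, for which $T_{or}=0$, satisfies*

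$$\big\|E[T(Z_S)\mid\mathcal D]\big\|_2\ge\Big\{1-4\Big(\frac{\bar\kappa k^2}{nd}\Big)^{1/4}\Big\}\sqrt{\mathrm{Var}(T)} .$$

## 5 Discussion

The oracle variance can be attained for every estimator without learning the oracle's coefficients. The cost is of order $\sqrt{nd}$ labeled observations. It is negligible when $d=o(n)$ and the risk of the initial estimator changes little between sample sizes $n$ and $n-o(n)$.

Several limitations remain. The constants in (2) are large, so the bound is not informative at sample sizes of a few hundred, although Theorem 2(i) holds at every sample size. We have not studied the procedure numerically. The lower bounds concern a worst-case black box, and a method that uses the formula of a particular estimator may do better. Finally, for quadratic families we do not know whether procedures outside the class of Proposition 2, such as averages with negative weights, can work with $d\ll k\ll\sqrt{nd}$.

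## References

Angel, O., A. E. Holroyd and T. Soo (2011). Deterministic thinning of finite Poisson processes. *Proc. Amer. Math. Soc.* 139.

Burke, P. J. (1956). The output of a queuing system. *Operations Research* 4.

Cannings, T. I. and Y. Fan (2022). The correlation-assisted missing data estimator. *J. Mach. Learn. Res.* 23.

Dwivedi, R., O. N. Feldheim, O. Gurel-Gurevich and A. Ramdas (2019). The power of online thinning in reducing discrepancy. *Probab. Theory Related Fields* 174.

El Karoui, N. and E. Purdom (2018). Can we trust the bootstrap in high-dimensions? The case of linear models. *J. Mach. Learn. Res.* 19.

Janson, S. (1997). *Gaussian Hilbert Spaces*. Cambridge University Press.

Kim, I., L. Wasserman, S. Balakrishnan and M. Neykov (2024). Semi-supervised U-statistics. arXiv:2402.18921.

Liu, Y. P., A. Sah and M. Sawhney (2022). A Gaussian fixed point random walk. *ITCS*.

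Livne, I., D. Azriel and Y. Goldberg (2021). Improved estimators for semi-supervised high-dimensional regression model. arXiv preprint.

Lyons, T. J. and W. Zheng (1988). A crossing estimate for the canonical process on a Dirichlet space and a tightness result. *Astérisque* 157–158.

Miao, J. and Q. Lu (2024). Task-agnostic machine-learning-assisted inference. arXiv:2405.20039.

Portier, F. and J. Segers (2019). Monte Carlo integration with a growing number of control variates. *J. Appl. Probab.* 56.

Reich, E. (1957). Waiting times when queues are in tandem. *Ann. Math. Statist.* 28.

Russo, D. and J. Zou (2016). Controlling bias in adaptive data analysis using information theory. *AISTATS*.

Smirnov, G. and R. Vershynin (2025). Thinning to improve two-sample discrepancy. arXiv:2506.20932.

Zhang, A., L. D. Brown and T. T. Cai (2019). Semi-supervised inference: general theory and estimation of means. *Ann. Statist.* 47.

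## 6 Appendix

### Proof of Proposition 1

For polynomials of bounded degree in Gaussian variables, the $L^4$ norm is at most a constant times the $L^2$ norm, whatever the number of variables. The same holds for every higher finite moment (Janson, 1997, Theorem 5.10).

Under i.i.d. sampling from any law, $n\mathrm{Cov}(\hat\tau^2,\bar g_n)=2E[W_1^TW_2(g_1-Eg_1)]$. Under $P$ this gives $c^*=2E[(\beta^TX)^2g]=2E[Y^2g]$. Under the empirical law it gives

$$\tilde c=\frac2{n^2}\sum_{i\ne l}W_i^TW_l\,g_i+\frac{2p}n\cdot\frac1n\sum_i\frac{|X_i|^2}pY_i^2g_i-2|\bar W|^2\bar g_n .$$

The matrix $\mathbf A=E[WW^T]=(\tau^2+\sigma^2)I+2\beta\beta^T$ has bounded operator norm, and so $\theta=E[gW]$ has bounded length.

The first term is $(n-1)/n$ times a U-statistic with kernel $H=W_1^TW_2(g_1+g_2)$ and mean $c^*$. We have $EH^2=O(p)$, and $E[H\mid Z_1]=g_1W_1^T\beta+W_1^T\theta$ is bounded in $L^2$. Its variance is therefore $O(1/n+p/n^2)$.

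The second term is $\gamma c^*+o(1)$ in $L^2$, because $|X|^2/p\to1$ in $L^4$ and $Y^2g$ is bounded in $L^4$. The third term is $O(n^{-1/2})$ in $L^2$, because $E|\bar W|^2\le\tau^2+\mathrm{tr}(\mathbf A)/n=O(1)$.

Hence $\tilde c-(1+\gamma)c^*\to0$ in $L^2$, and so in $L^4$. It follows that $T_{emp}$ differs from $\hat\tau^2-(1+\gamma)c^*\bar g_n$ by $o(n^{-1/2})$ in $L^2$. The latter has mean $\tau^2$ and variance

$$\mathrm{Var}(\hat\tau^2)+\{(1+\gamma)^2-2(1+\gamma)\}c^{*2}/n,$$

which is $O(1/n)$. This proves the claim. ∎

### Proof of Theorem 1

*Step 1: the probabilities are valid.* If $|h|>\lambda$, then $w=1$. Otherwise put $y=(v-h)^Th$. Suppressing $x$, we have

$$w(v)-1=q(v-h)\big(e^{y+|h|^2/2}-1\big)+\{q(v-h)-q(v)\}.$$

The function $(1-t^2)_+$ is 2-Lipschitz, so the term in braces has absolute value at most $2|h|^2/\lambda\le2\lambda$. The first term vanishes unless $|y|\le\lambda$. Since $q(v-h)|y|\le0.4\lambda$ and $\lambda\le1/12$, its absolute value is at most $(0.4\lambda+\lambda^2/2)e^{\lambda+\lambda^2/2}\le\lambda$. Thus $|w-1|\le\eta$.

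*Step 2: separating the tokens.* For the analysis, extend the labeled data to an infinite i.i.d. sequence and run the loop forever. Attach an unobserved response to each unlabeled $x$, making it a draw $z$ from $P$.

Let $\bar w(v)=Ew(v,X)$. Given the past and $V=v$, an iteration spends a token with probability

$$\frac{\{1+\eta-\bar w(v)\}+\{\bar w(v)-1+\eta\}}{2+3\eta}=\frac{2\eta}{2+3\eta}.$$

This probability does not depend on $v$, and such an iteration changes neither $V$ nor the retained observations. The token indicators are therefore i.i.d. and independent of the Markov chain formed by the other iterations.

Write that chain as $V_0,\mathsf E_1,V_1,\mathsf E_2,\dots$, where $\mathsf E_j$ is the event at its $j$th step. Call a retained observation a *departure*. With $\rho=1/(2+\eta)$, the transitions from $v$ are as follows.

| Event | Probability | New state |
|---|---|---|
| moving arrival of $z$ | $\rho\,q(v,x)P(dz)$ | $v+h(x)$ |
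| moving departure of $z$ | $\rho\,r(v,x)P(dz)$ | $v-h(x)$ |
| non-moving arrival of $z$ | $\rho\,(1-q(v,x))P(dz)$ | $v$ |
| non-moving departure of $z$ | $\rho\,(1-q(v,x))P(dz)$ | $v$ |
| idle | $\rho\,(1+\eta-\bar w(v))$ | $v$ |

*Step 3: time reversal.* Let $*$ exchange arrivals and departures, preserving $z$ and whether the event is moving. The definition of $r$ gives

$$\varphi(v)q(v,x)=\varphi(v+h(x))\,r(v+h(x),x).$$

Hence $(V_0,\mathsf E_1,V_1)$ and $(V_1,\mathsf E_1^*,V_0)$ have the same law. The chain is therefore stationary, and for every $L$,

$$(V_0,\mathsf E_1,\dots,\mathsf E_L,V_L)\overset d=(V_L,\mathsf E_L^*,\dots,\mathsf E_1^*,V_0). \tag{4}$$

Whatever the past, each step is an arrival with probability $\rho$, and the arriving observation has law $P$. By (4), the departure steps also form a Bernoulli($\rho$) sequence, and the departing observations $Z_1',Z_2',\dots$ are i.i.d. with law $P$ and independent of their times. The $m$th departure takes $m(2+3\eta)\le3m$ iterations on average, which proves (iii).

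Let $D$ be the number of departures before the $k$th token is spent. It is a function of the departure times and the token indicators, so it is independent of $(Z_i')$. Let $Z_1'',Z_2'',\dots$ be the labeled observations still unread at that moment. They are i.i.d. and independent of the preceding history. The algorithm returns the first $m$ terms of

$$Z_1',\dots,Z_D',Z_1'',Z_2'',\dots .$$

Given $D$, this sequence is i.i.d. with law $P$. This proves (i).

*Step 4: passing to a fixed number of steps.* Put $f(z)=u^Tg(x)$, so that $Ef=0$ and $Ef^2=1$. The variable $D$ is a sum of $k$ independent geometric variables on $\{0,1,\dots\}$, each with mean $1/(2\eta)=2m/k$. Thus $ED=2m$ and $\mathrm{Var}(D)=2m(1+2m/k)\le6m^2/k$. Since $(m-D)_+\le(2m-D)^2/(4m)$, we get $E(m-D)_+\le3m/(2k)$. Therefore

$$\Big\|\sum_{i\in S}f(Z_i)-\sum_{i\le m}f(Z_i')\Big\|_2\le2\sqrt{E(m-D)_+}\le\sqrt{6m/k}. \tag{5}$$

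Take $L=\lfloor m/\rho\rfloor$, and let $D_L$ count the departures in the first $L$ steps of the chain. Then $E(D_L-m)^2\le m(1-\rho)+\rho^2\le m$, so

$$\Big\|\sum_{i\le m}f(Z_i')-\sum_{i\le D_L}f(Z_i')\Big\|_2=\sqrt{E|D_L-m|}\le m^{1/4}. \tag{6}$$

*Step 5: the balance of the queue.* Let $A$ be the sum of $f$ over the arrivals in the first $L$ steps. Let $e(\mathsf E)$ equal $f(z)$ for a non-moving departure, $-f(z)$ for a non-moving arrival, and $0$ otherwise. Summing the increments of $V$ gives

$$\sum_{i\le D_L}f(Z_i')=A+\sqrt s\,u^TV_0-\sqrt s\,u^TV_L+J,\qquad J=\sum_{j=1}^Le(\mathsf E_j). \tag{7}$$

The sum $A$ has at most $L$ terms, and whether an unlabeled draw enters it is decided before the draw is made. Hence $E[A\mid\mathcal D]=0$. Also $E[V_0\mid\mathcal D]=0$ and $\|u^TV_L\|_2=1$.

To bound $J$ we use forward and backward martingales, following Lyons and Zheng (1988). Put $b(v)=E[e(\mathsf E_1)\mid V_0=v]$ and

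$$M=\sum_{j=1}^L\{e(\mathsf E_j)-b(V_{j-1})\},\qquad M^*=\sum_{j=1}^L\{-e(\mathsf E_j)-b(V_j)\}.$$

The summands of $M$ are martingale differences, so $\|M\|_2^2=L(\|e\|_2^2-\|b\|_2^2)$, with norms taken under the stationary law. Since $e(\mathsf E^*)=-e(\mathsf E)$, (4) shows that $M^*$ has the same law as $M$. Now $2J=M-M^*+b(V_0)-b(V_L)$, and the Cauchy–Schwarz inequality gives

$$\|J\|_2\le\|M\|_2+\|b\|_2\le\sqrt{L+1}\,\|e\|_2 .$$

For every $x$, whether or not $|h(x)|\le\lambda$, we have $E[1-q(V_0,x)]\le|h(x)|^2/\lambda^2$. Thus $\|e\|_2^2\le2\rho\kappa d/(s\lambda^2)$. Using $(L+1)\rho\le3m/2$ and $\kappa d/\lambda^2=144m\delta^2$, we obtain

$$\|J\|_2^2\le432m^2\delta^2/s\le21m\delta .$$

Finally, $\delta\ge\sqrt m/k\ge\max(1/k,m^{-1/2})$. Conditional expectation contracts $L^2$, so (5)–(7) bound the norm in (ii) by $(\sqrt6+1+2\sqrt{21})\sqrt{m\delta}\le13\sqrt{m\delta}$. ∎

### Proof of Theorem 2

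Each $T(Z_{S_b})$ has the law of $T$, so (i) follows from Jensen's inequality.

Given $\mathcal D$, the $B$ terms are i.i.d. Hence

$$\mathrm{Var}(\tilde T)\le\big\|E[T(Z_S)-ET\mid\mathcal D]\big\|_2^2+\mathrm{Var}(T)/B .$$

Write $T(Z_S)-ET=\{T_{or}(Z_S)-ET\}+m^{-1}\sum_{i\in S}c^{*T}g_i$. By Theorem 1(i), the conditional expectation of the first part has norm at most $\sqrt{\mathrm{Var}(T_{or})}$. By Theorem 1(ii), that of the second has norm at most $13|c^*|\sqrt{\delta/m}=13\sqrt{\delta\Delta}$. This proves the first bound in (ii).

If $13\sqrt\delta\le1$, expand the square and use $2\sqrt{\Delta\mathrm{Var}(T_{or})}\le\mathrm{Var}(T)$ to obtain (2). Otherwise (2) follows from (i). ∎

### Proof of Theorem 3

Suppose that (3) fails for every symmetric $T$. We draw $T$ at random and reach a contradiction.

*Step 1: a random estimator.* Partition $\mathbb R^p$ into $L$ equiprobable cells. For $m$ covariate vectors, let $N\in\mathbb Z^L$ be their vector of cell counts. Let $F$ be a symmetric vector-valued function of the $m$ covariates with $EF=0$ and $E|F|^2=1$. Put $R=\sum_j\mathrm{Var}\{(F_j)_{or}\}$. The partition and $F$ are specified in Steps 3 and 4.

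Let $\rho=\sqrt{(k+1)/(k+2)}$. Take three mutually independent objects, also independent of the data:

- a variable $\mu\sim N(0,K^2)$;
- a standard normal vector $u$;
- a centered Gaussian field $\xi$ on $\mathbb Z^L$ with covariance $\mathrm{Cov}(\xi(a),\xi(a'))=\rho^{\sum_j|a_j-a'_j|}$.

The field exists because its covariance is a product of autoregressive covariances. For $t\in(0,1)$ define

$$T=\mu+u^TF+t\,\xi(N)$$

when the $m$ covariates are distinct, and $T=0$ otherwise. The second case has probability zero under $P^m$.

Averaged over $(\mu,u,\xi)$, the variances of $T$ and $T_{or}$ are at most $1+t^2$ and $R+t^2$. The mean of $T$ under $P^m$ differs from $\mu$ by at most $t$ in $L^2$. Our supposition therefore gives, with all randomness included,

$$\|\mathcal A(T)-\mu\|_2\le t+\sqrt{C(R+t^2)+(1-\alpha)(1+t^2)} .$$

Fix $t$, depending only on $C$ and $\alpha$, so small that $R\le t^2$ implies

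$$E\{\mathcal A(T)-\mu\}^2\le1-\alpha/2\quad\text{for every }K. \tag{8}$$

*Step 2: a lower bound on the error.* Condition on $\mathcal D$, and let $N^0$ be the count vector of all $n$ covariates. For a set $S$ of $m$ indices, let $D_j(S)$ count the omitted observations in cell $j$. These counts are nonnegative and sum to $k$. Suppose that, on an event $\Omega$ determined by $\mathcal D$, there are vectors $F^0$ and $a_{jl}$ depending only on $\mathcal D$ such that

$$F(X_S)=F^0-\sum_{j=1}^L\sum_{l=1}^ka_{jl}\mathbf 1\{D_j(S)\ge l\}\quad\text{for all }S. \tag{9}$$

Let $\mathbf e_j$ be the $j$th unit vector, and for $1\le l\le k$ put

$$\zeta_{jl}=\frac{\xi(N^0-l\mathbf e_j)-\rho\,\xi(N^0-(l-1)\mathbf e_j)}{\rho^{k-l}(1-\rho^2)} .$$

For every vector $D$ of nonnegative integers, substitution in the covariance of $\xi$ gives

$$\mathrm{Cov}\{\zeta_{jl},\xi(N^0-D)\}=\rho^{\sum_iD_i-k}\,\mathbf 1\{D_j\ge l\}. \tag{10}$$

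In particular the $\zeta_{jl}$ are mutually uncorrelated. Their variances are

$$\frac{\rho^{-2(k-l)}}{1-\rho^2}\le\Big(1+\frac1{k+1}\Big)^k(k+2)\le6(k+1).$$

Define

$$\Lambda=u^TF^0+\frac1t\sum_{j,l}(a_{jl}^TF^0)\zeta_{jl}-\frac{|F^0|^2}{K^2}\mu,\qquad Q=\sum_{j,l}(a_{jl}^TF^0)^2 .$$

By (9) and (10), $\mathrm{Cov}\{\Lambda,T(Z_S)\mid\mathcal D\}=0$ for every $S$. These variables are jointly Gaussian given $\mathcal D$, and evaluations with a repeated index return zero. Hence $\Lambda$ is conditionally independent of $\mathcal A(T)$, and

$$E[\Lambda\{\mathcal A(T)-\mu\}\mid\mathcal D]=|F^0|^2,\qquad E[\Lambda^2\mid\mathcal D]\le|F^0|^2+\frac{6(k+1)}{t^2}Q+\frac{|F^0|^4}{K^2}.$$

Apply $y^2\ge2y\Lambda-\Lambda^2$ with $y=\mathcal A(T)-\mu$, integrate over $\Omega$, and let $K\to\infty$. In both cases below $E|F^0|^4<\infty$ and $R\le t^2$, so (8) yields

$$E[|F^0|^2\mathbf 1_\Omega]-\frac{6(k+1)}{t^2}E[Q\mathbf 1_\Omega]\le1-\frac\alpha2 . \tag{11}$$

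*Step 3: case (a).* Take $F=(md)^{-1/2}\sum_{i\le m}g(x_i)$, so that $R=0$. Let $\Omega$ be the event that the $n$ covariates lie in different cells. Then (9) holds with $F^0=(md)^{-1/2}\sum_{i\le n}g_i$, with $a_{j1}=(md)^{-1/2}g_i$ when $X_i$ lies in cell $j$, and with all other $a_{jl}$ equal to zero.

As $L\to\infty$, the probability of $\Omega$ tends to one, so $E[|F^0|^2\mathbf 1_\Omega]\to n/m\ge1$. Moreover,

$$E[Q\mathbf 1_\Omega]\le\frac{n\{(n-1)d+E|g|^4\}}{m^2d^2}\le4\Big(\frac1d+\frac\kappa n\Big).$$

The left side of (11) is thus at least $1-48c/t^2-o(1)$. This is a contradiction for small $c$.

*Step 4: case (b).* Use the $L=d+1$ strata as cells, and let $\Omega$ be the whole sample space. Each $N_j$ is binomial with variance $v=md/L^2\ge1/2$. Its standardized version $U_j=(N_j-m/L)/\sqrt v$ satisfies $EU_j^4\le3+1/v\le5$.

Let $\chi$ be truncation to $[-M,M]$, with $M=2/t$. Since $|y-\chi(y)|\le y^2/(4M)$, we have $\|U_j-\chi(U_j)\|_2\le1/M$. The standard deviation $\omega$ of $\chi(U_j)$ is therefore at least $1/2$. Set

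$$F_j=\frac{\chi(U_j)-E\chi(U_j)}{\omega\sqrt L},\qquad j=1,\dots,L .$$

Each $U_j$ is a linear function of $\bar g_m$, so $R\le(M\omega)^{-2}\le t^2$.

Regard $F$ as a function of the count vector, defined on $\mathbb Z^L$ by the same formula. Then (9) holds with $F^0=F(N^0)$ and $a_{jl}=F(N^0-(l-1)\mathbf e_j)-F(N^0-l\mathbf e_j)$, which is a multiple of $\mathbf e_j$. One count changes $\chi$ by at most $v^{-1/2}$, and the total variation of $\chi$ is $2M$. Since $L\sqrt v=\sqrt{md}$,

$$\sum_l|a_{jl}|^2\le\frac{2M}{\omega^2L\sqrt v}\le\frac{8M}{\sqrt{md}},\qquad\text{and hence}\qquad Q\le\frac{8M}{\sqrt{md}}|F^0|^2 .$$

The last $k$ observations add a Binomial$(k,1/L)$ count to each cell. Therefore

$$E|F^0-F(X_1,\dots,X_m)|^2\le\frac{kL+k^2}{\omega^2md}\le4(2c+c^2).$$

For small $c$, the left side of (11) is thus at least $(1-48Mc/t^2)(1-2\sqrt{2c+c^2})^2$. This tends to one as $c\to0$, again a contradiction. ∎

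### Proof of Corollary 1

If $d=o(n)$, apply Theorem 2 with $k=\lceil n^{3/4}d^{1/4}\rceil$ and $B\to\infty$. Otherwise $\min(d,n/\kappa)$ is of order $n$ along a subsequence. Any $k=o(n)$ then eventually satisfies condition (a) of Theorem 3 along that subsequence, with $C=1$ and $\alpha=1/2$. ∎

### Proof of Proposition 2

We may assume that the factor in braces is positive, so that $k\le\sqrt{nd}$. Put $G=\sum_{i\le n}g_i$ and $G_S=\sum_{i\in S}g_i$. Let $\xi=G/\sqrt n+\nu$, where $\nu\sim N(0,I_d)$ is independent of $(\mathcal D,S)$. For $M>0$ define

$$\psi(y)=(y-M)_+,\qquad\Psi(a)=E\psi(a^Tg),\qquad\Psi_2(a)=E\psi(a^Tg)^2 .$$

Since $y\le M+\psi(y)$,

$$\xi^T(G-G_S)\le kM+\sum_{i\le n}\psi(\xi^Tg_i)-\sum_{i\in S}\psi(\xi^Tg_i). \tag{12}$$

Each coordinate of $\xi$ has variance $2$ and fourth moment at most $12+\bar\kappa/n\le13$. As $\psi(y)\le y^2/(4M)$, it follows that $E\Psi(\xi)\le d/(2M)$ and $E\Psi_2(\xi)\le\bar\kappa d^2/M^2$.

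Consider the first sum in (12). The vector $\xi^{(i)}=\xi-g_i/\sqrt n$ is independent of $g_i$, and

$$\psi(\xi^Tg_i)\le\psi(\xi^{(i)T}g_i)+\frac{|g_i|^2\,|\xi^Tg_i|}{M\sqrt n}.$$

We have $E(\xi^Tg_i)^2\le2d+\bar\kappa d^2/n\le3d$. Also $E\Psi(\xi^{(i)})\le E\Psi(\xi)$, because $\Psi$ is convex. Hence

$$E\sum_{i\le n}\psi(\xi^Tg_i)\le nE\Psi(\xi)+\frac{\sqrt{3\bar\kappa nd^3}}M. \tag{13}$$

For the second sum we use an information bound, as in Russo and Zou (2016). By data processing and the Gaussian entropy bound, $I(\xi;Z_S)\le I(\xi;G)\le(d/2)\log2\le d/2$. A nonnegative variable $U$ satisfies $Ee^{t(EU-U)}\le e^{t^2EU^2/2}$ for $t>0$. Since $Z_S$ has law $P^m$, the variable

$$H=t\sum_{i\in S}\{\Psi(\xi)-\psi(\xi^Tg_i)\}-\frac{mt^2}2\Psi_2(\xi)$$

satisfies $Ee^H\le1$ under the product of the laws of $\xi$ and $Z_S$. The Donsker–Varadhan inequality then gives $EH\le I(\xi;Z_S)\le d/2$ under their joint law. Optimizing over $t$ yields

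$$E\sum_{i\in S}\psi(\xi^Tg_i)\ge mE\Psi(\xi)-\frac{\sqrt{\bar\kappa nd^3}}M. \tag{14}$$

Combining (12)–(14) with $kE\Psi(\xi)\le\sqrt{nd^3}/(2M)$, we obtain

$$n^{-1/2}E[G^T(G-G_S)]\le kM+4\sqrt{\bar\kappa nd^3}/M .$$

The best choice of $M$ gives $E[G^TG_S]\ge nd\{1-4(\bar\kappa k^2/(nd))^{1/4}\}$. Some coordinate $j$ contributes at least $1/d$ of this bound. Since $G_j$ is a function of $\mathcal D$ with norm $\sqrt n$, the Cauchy–Schwarz inequality gives

$$\|E[G_{S,j}\mid\mathcal D]\|_2\ge\sqrt n\,\Big\{1-4\Big(\frac{\bar\kappa k^2}{nd}\Big)^{1/4}\Big\}.$$

Dividing by $m$, and using $\sqrt n/m\ge m^{-1/2}=\sqrt{\mathrm{Var}(T)}$, completes the proof. ∎
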